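# Near-Optimal Monotone Testing with FWER Control for Any Number of Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the design of the most powerful monotone procedure that strongly controls the family-wise error rate for $K$ independent $p$-values. We show that among symmetric procedures this non-convex problem can be solved to any fixed accuracy in time polynomial in $K$, under an arbitrary prior on the alternatives. The reason is a finite-sample complete class theorem. Up to a factor $1-\epsilon$ in its critical values, every such procedure is dominated at every data point by a valid step-down rule. This rule uses only an estimate of the number of nulls and a bounded number of the largest $p$-values. Polynomially many of these rules suffice, polynomially many are necessary, and a dynamic program optimizes over them. In contrast, the greedy bottom-up procedure of Karmakar, Heller and Rosset has no approximation guarantee. For normal means with a small fixed effect, its expected number of discoveries vanishes faster than any power of $K$ along a subsequence, while that of Bonferroni's method diverges.

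## 1 Introduction

The Neyman–Pearson paradigm asks for the most powerful test under an error constraint. Its analogue for $K$ hypotheses maximizes a power objective subject to strong control of the family-wise error rate (FWER) (Rosenblum et al. 2014, Rosset et al. 2022). The unrestricted maximizer can withdraw a rejection when the evidence improves, so it is natural to require monotonicity. Heller et al. (2023) solved the monotone problem for $K=2$. For general $K$ it is a non-convex problem over subsets of $[0,1]^K$.

Karmakar, Heller and Rosset (2025), henceforth KHR, proposed the bottom-up (BU) approach to this problem. It builds a closed testing procedure (Marcus et al. 1976) one intersection size at a time, and chooses each local test greedily given the smaller ones. For exchangeable problems the result is consonant, monotone and symmetric (CMS). KHR report substantial gains for $K=5$ and $K=10$, along with an example in which BU is very slightly suboptimal. Two questions remain: can the optimum be approached efficiently for general $K$, and how far from it can BU be?

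Later work addresses different problems. Dubey and Huo (2026a) compute the dual solution of Rosset et al. for general $K$. They do not impose monotonicity, and their error constraints assume that the false nulls follow the design density. Dubey and Huo (2026b) optimize over block-separable procedures, and Li and Dong (2026) find minimax-regret monotone procedures for two hypotheses. Closed testing procedures form a complete class (Goeman et al. 2021), but that class is infinite-dimensional.

In this work we answer both questions. In §2 we define the objectives and our notion of approximation. In §3 we prove that a list of polynomially many step-down rules is approximately complete, simultaneously for all objectives. In §4 we optimize over the list by a bottom-up recursion with bounded memory. To our knowledge this is the first polynomial-time approximation scheme for the design of monotone FWER procedures. In §4.1 we show that the greedy recursion can lose essentially all of its power. We discuss limitations in §5, and give all proofs in §S1.

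### 1.1 Monotone policies: a review with focus on thresholds

Throughout, $K\ge2$ and $0<\alpha<1/2$. A *policy* is a Borel map $D:[0,1]^K\to\{0,1\}^K$, where $D_k(p)=1$ means that $H_k$ is rejected. It is *monotone* if lowering $p$-values never removes a rejection. It is *symmetric* if permuting the $p$-values permutes the decisions.

Let $U_1,\dots,U_K$ be independent uniforms, and let $U_I^0$ be this vector with the coordinates outside $I$ set to zero. A monotone policy has *level $\alpha$* if
$$\mathbb P\{D_k(U_I^0)=1\text{ for some }k\in I\}\le\alpha\qquad\text{for all }I\subseteq[K].\tag{1}$$
This implies strong FWER control whenever the null $p$-values are valid and independent of each other and of the rest. It is also necessary if alternatives can drive $p$-values to zero and $D$ is continuous from above at zero (KHR, Proposition 2.1). Let $\mathcal M_\alpha$ be the class of monotone level $\alpha$ policies, and $\mathcal S_\alpha$ its symmetric members. The latter include the procedures of Holm, Hochberg and Hommel, and all CMS procedures.

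A *profile* is a nondecreasing vector $y\in[0,1]^{K-1}$, extended by $y_k=1$ for $k\ge K$. In the profile of a collection of $p$-values, $y_k$ is one minus the $k$th largest value, and $y_k=1$ once the collection is exhausted. Lowering or deleting $p$-values raises the profile. For sorted $p_{(1)}\le\dots\le p_{(K)}$, let $y^{(j)}$ be the profile of $p_{(j+1)},\dots,p_{(K)}$.

**Definition 1 (Step-down policy).** A *threshold function* $\tau$ is a nonnegative, coordinatewise nondecreasing Borel function of profiles. The policy $\mathrm{SD}(\tau)$ rejects the hypothesis of rank $i$ if $p_{(j)}\le\tau(y^{(j)})$ for all $j\le i$.

This is the CMS procedure whose local tests compare the smallest $p$-value with $\tau$ of the others; see Dobriban (2020) and KHR (Proposition 1.1). For $m\le K$, sort $U_1,\dots,U_m$, let $Y$ be the profile of $U_{(2)},\dots,U_{(m)}$, and put
$$F_m(\tau)=\mathbb P\{U_{(1)}\le\tau(Y)\}.$$
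The following is a form of the closure principle (compare KHR, Proposition 2.2).

**Proposition 1.1.**

(a) $\mathrm{SD}(\tau)$ is monotone and symmetric. It has level $\alpha$ if and only if $F_m(\tau)\le\alpha$ for all $m\le K$.

(b) For each $D\in\mathcal S_\alpha$ there is a threshold function $\tau\le1$ with $D\le\mathrm{SD}(\tau)\in\mathcal S_\alpha$.

## 2 Problem formulation and objectives

A *power objective* is $\Pi(D)=\mathbb E\,w(D(p),\omega)$. Here $(p,\omega)$ has any law from which we can sample, and $w\in[0,1]$ is nondecreasing in the decision vector. This covers, for example, the probability of making a true discovery.

We call $\Pi$ a *discovery objective* if it has the following form. The variable $\omega$ specifies indicators $h\in\{0,1\}^K\setminus\{0\}$ of the false nulls, and a nonincreasing density $g_k$ for each false null. Given $\omega$, the $p$-values are independent and the null ones are uniform. The payoff is $w=K^{-1}\sum_kh_kD_k$.

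The prior on $\omega$ is arbitrary, so effect sizes may be unequal or random. Up to constant factors, the objectives $\Pi_1$, $\Pi_{avg}$ and $\Pi_{mix}$ of KHR are discovery objectives; for $\Pi_{mix}$, condition on $h\ne0$. We call the objective *exchangeable* if its prior is invariant under relabeling the hypotheses.

**Definition 2 ($\epsilon$-domination).** For $0<\epsilon<1$, let $D_k^\epsilon(p)$ be the value of $D_k$ when $p_k$ alone is replaced by $p_k/(1-\epsilon)$. Set it to zero if $p_k>1-\epsilon$. We say that $D'$ *$\epsilon$-dominates* $D$ if $D'(p)\ge D^\epsilon(p)$ for every $p$.

Thus each critical value of $D'$ is at least $1-\epsilon$ times that of $D$, whatever the other $p$-values are. Passing to $D^\epsilon$ saves some level and costs little power.

**Proposition 2.1.** Let $D\in\mathcal M_\alpha$.

(a) $D^\epsilon$ is monotone, is symmetric if $D$ is, and has level $\alpha-\epsilon\alpha(1-2\alpha)$.

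(b) For every discovery objective, $\Pi(D^\epsilon)\ge(1-\epsilon)\Pi(D)$.

Like the exchangeable BU procedure, our policies are symmetric. For exchangeable objectives the cost of this restriction is bounded uniformly in $K$.

**Proposition 2.2.** Let $\alpha<1/e$ and $\kappa(\alpha)=\sum_{n\ge1}(n\alpha)^n/n!=\alpha+2\alpha^2+O(\alpha^3)$. For an exchangeable discovery objective,
$$\sup_{\mathcal S_\alpha}\Pi\ \ge\ \frac{\alpha}{\kappa(\alpha)}\,\sup_{\mathcal M_\alpha}\Pi .$$

At $\alpha=0.05$ the factor exceeds $0.89$.

## 3 A complete class of polynomial size

Fix $\epsilon\in(0,1)$ and put
$$\delta=\frac{\epsilon\alpha(1-2\alpha)}{13}<\frac1{100},\qquad\rho=1+\delta,\qquad r=\lceil\delta^{-3}\rceil .$$
Let $\Gamma=\{\rho^i:i\in\mathbb Z\}$, and let $\langle x\rangle$ be the least element of $\Gamma$ that is at least $x$. We summarize a profile by
$$v(y)=\max_{k\ge r}\frac{y_k}{k},\qquad u(y)=\langle v(y)\rangle,\qquad e_k(y)=\big\langle\max\{y_k,\delta u(y)\}\big\rangle\quad(k<r).$$
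The reciprocal $1/v$ is a minimum of estimates of the number of nulls of the type in Storey (2002), as in the min-Storey estimator of Gao and Roquain (2026). The $e_k$ record the $r-1$ largest $p$-values after rounding.

We call $u$ the *scale* and $\sigma(y)=(u,e_1,\dots,e_{r-1})$ the *state*. The state is nondecreasing in $y$. Since $y_k\le y_r\le ru$ for $k<r$, it lies in the finite set $\Sigma$ of vectors with entries in $\Gamma$ that satisfy
$$\frac1{\max(K,r)}\le u\le\frac\rho r,\qquad\delta u\le e_1\le\dots\le e_{r-1}\le\rho ru .$$

**Definition 3 (Feasible table).** A *table* is a coordinatewise nondecreasing map $T:\Sigma\to\Gamma$ such that $\delta u\le T(\sigma)\le12ru$, where $u$ is the scale of $\sigma$. It is *feasible* if for each $m\le K$, with $m'=\max(m,r)$,
$$\mathbb P\{U_{(1)}\le T(\sigma(Y)),\ u(Y)\le\rho^2/m'\}\le\alpha-3\delta.\tag{2}$$
Let $\mathcal L$ be the list of policies $\mathrm{SD}(T\circ\sigma)$ with $T$ feasible.

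**Theorem 3.1.** For every $K\ge2$, $\alpha<1/2$ and $\epsilon\in(0,1)$:

1. Every policy in $\mathcal L$ belongs to $\mathcal S_\alpha$.
2. Every $D\in\mathcal S_\alpha$ is $\epsilon$-dominated by a policy in $\mathcal L$.
3. $|\mathcal L|\le K^c$, where $c=\exp\{O(\delta^{-1}\log^2(1/\delta))\}$ does not depend on $K$.

Estimates of the number of nulls have long been used to build particular FWER procedures (Finner and Gontscharuk 2009, Guo 2009). Theorem 3.1 is an approximate converse. Whatever combination statistics a monotone symmetric procedure uses, one such estimate and a bounded number of the largest $p$-values serve as well.

The key step is as follows. Stretching the distances $1-p_i$ by a common factor has the same effect on a null sample as deleting a random fraction of it, and strong control already protects against deletion. A small stretch absorbs all the fluctuations of a null profile beyond rank $r$.

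The polynomial size of the list cannot be improved, apart from the exponent.

**Theorem 3.2.** For each $\alpha<1/2$ there are $\epsilon_0,c_0>0$ such that the following holds for all large $K$. Any subset of $\mathcal M_\alpha$ that contains an $\epsilon_0$-dominating policy for each $D\in\mathcal S_\alpha$ has at least $K^{c_0}$ elements.

**Remark 1 (Maximin objectives).** The list does not depend on the objective. By Proposition 2.1(b), it contains a policy within a factor $1-\epsilon$ of the maximin value over $\mathcal S_\alpha$, for any family of discovery objectives.

## 4 The bottom-up approach with memory

We can avoid enumerating $\mathcal L$. Number the scales $u^{(1)}>\dots>u^{(J)}$, so that they run from small intersections to large ones. The *column* $T_j$ is the restriction of $T$ to states of scale $u^{(j)}$. Put
$$W=1+\lfloor\log_\rho(12r/\delta)\rfloor=O(\delta^{-1}\log(1/\delta)).$$

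**Proposition 4.1.** Each of the following involves only the columns $T_{j-W+1},\dots,T_j$:

1. the inequalities $T(\sigma)\le T(\sigma')$ for $\sigma\le\sigma'$ with $\sigma$ of scale $u^{(j)}$, apart from those implied by the range of $T$;
2. constraint (2), for each $m$ with $\langle1/m'\rangle=u^{(j)}$;
3. the decision of $\mathrm{SD}(T\circ\sigma)$ at any $p$ with $u(y^{(1)})=u^{(j)}$.

The problem therefore has the chain structure needed for Bellman's recursion. Columns with nonpositive index are omitted below.

**Algorithm 1 (Designing a near-optimal CMS policy).**

1. Draw $n$ independent copies of $(p,\omega)$.
2. Let $R_j(T_{j-W+1},\dots,T_j)$ be the total payoff $w$ over the draws with $u(y^{(1)})=u^{(j)}$. Set $R_j=-\infty$ if a constraint in item 1 or 2 of Proposition 4.1 fails.
3. Starting from $V_0=0$, compute for $j=1,\dots,J$
$$V_j(T_{j-W+2},\dots,T_j)=\max_{T_{j-W+1}}\big\{V_{j-1}(T_{j-W+1},\dots,T_{j-1})+R_j(T_{j-W+1},\dots,T_j)\big\}.$$
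4. Maximize $V_J$, trace back to a table $T$, and return $\hat D=\mathrm{SD}(T\circ\sigma)$.

**Theorem 4.1.** Let $\Pi$ be a power objective, let $\xi,\gamma\in(0,1)$, and take $n=\lceil2\xi^{-2}\log(2K^c/\gamma)\rceil$. Algorithm 1 uses at most $C(K^4+nK\log K)$ arithmetic operations and $Cn$ evaluations of $w$, where $C$ depends only on $\alpha$ and $\epsilon$. Its output always has level $\alpha$. With probability at least $1-\gamma$,
$$\Pi(\hat D)\ge\sup_{D\in\mathcal S_\alpha}\Pi(D^\epsilon)-\xi .$$
For a discovery objective and $\xi=\epsilon\alpha/K^2$, this gives
$$\Pi(\hat D)\ge(1-2\epsilon)\sup_{\mathcal S_\alpha}\Pi .$$

The simulation affects only the power, since the level constraints are evaluated exactly. For fixed $\alpha$ and $\epsilon$, applying $\hat D$ takes $O(K\log K)$ steps, because after sorting the scales are obtained from prefix maxima. For exchangeable discovery objectives and $\alpha<1/e$, Proposition 2.2 shows that $\hat D$ is also within a factor $(1-2\epsilon)\alpha/\kappa(\alpha)$ of the best monotone policy, symmetric or not.

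### 4.1 What happens without memory?

BU fixes each local test without regard to its effect on larger intersections. We examine it for normal means and $\Pi_{mix}$, the objective KHR recommend. Let $p_k=1-\Phi(Z_k)$, where $Z_k$ is $N(0,1)$ under the null and $N(\theta,1)$ under the alternative. The alternative density is $g(p_k)=e^{\theta Z_k-\theta^2/2}$. Each null is false independently with probability $1/2$.

BU is the closed testing procedure with local tests $\phi_1(x)=\mathbb I\{x\le\alpha\}$ and $\phi_\ell(x)=\mathbb I\{s_\ell(x)>t_\ell\}$ for $\ell\ge2$. Up to an irrelevant constant factor,
$$s_\ell(x)=\sum_{k=1}^\ell d_k(x)\,g(x_k)\prod_{i\ne k}\{1+g(x_i)\},\qquad d_k(x)=\prod_{k\in I\subsetneq[\ell]}\phi_{|I|}(x_I),$$
and $t_\ell\ge0$ is the least threshold that gives $\phi_\ell$ level $\alpha$.

**Theorem 4.2.** For each $\alpha<1/2$ there is $\theta_0>0$ such that the following holds for every fixed $\theta\in(0,\theta_0]$. For every $N$, there are infinitely many $K$ for which the correctly specified BU procedure makes at most $K^{-N}$ rejections in expectation. In the same model, the expected number of true discoveries of Bonferroni's method tends to infinity.

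The mechanism is that $t_j$ is calibrated on a typical null sample of size $j$. In a much larger family, however, $\phi_j$ must also reject when a candidate is grouped with the $j-1$ largest $p$-values, which are all close to one. A large $t_j$ then blocks almost every discovery.

## 5 Summary and Discussion

Up to a fixed accuracy, a monotone symmetric FWER procedure is described by order $\log K$ bits, and the best description for a given objective can be found in polynomial time. A recursion from small to large intersections achieves this if it keeps several partial solutions. The greedy version can be arbitrarily worse than Bonferroni's method.

Three limitations should be noted. First, our bound on $C$ is doubly exponential in $\delta^{-1}\log^2(1/\delta)$. Theorem 4.1 is a result about complexity, and Algorithm 1 is not a practical method as it stands. Second, the factor $1-2\epsilon$ is relative to symmetric policies. Against all monotone policies we have only Proposition 2.2, which needs an exchangeable objective. Third, Theorem 4.2 concerns small fixed effects and large $K$. It does not contradict the simulations of KHR, and it does not cover design effects that grow with $K$.

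# Supplementary material

## S1 Proofs

### S1.1 Proof of Proposition 1.1

**Part (a).** The thresholds $\tau(y^{(j)})$ are nondecreasing in $j$, so tied $p$-values receive the same decision and the policy is symmetric.

For monotonicity, let $p'\le p$. Suppose that $R$ hypotheses, including $H_i$, are rejected at $p$. Consider any rank $j$ with $p'_{(j)}\le p'_i$. If $j\le R$, then
$$p'_{(j)}\le p_{(j)}\le\tau(y^{(j)})\le\tau(y'^{(j)}).$$
If $j>R$, then
$$p'_{(j)}\le p_i\le p_{(R)}\le\tau(y^{(R)})\le\tau(y'^{(j)}).$$
Hence $H_i$ is rejected at $p'$.

Zeros always pass their steps, so the probability in (1) equals $F_{|I|}(\tau)$.

**Part (b).** For a multiset $S$, put $\phi(S)=1$ if $D$, applied to $S$ padded with zeros, rejects a member of $S$. Otherwise put $\phi(S)=0$. This test is monotone for each size of $S$. Given a profile $y$, let $S_y$ consist of the positive numbers among the $1-y_k$, and define
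$$\tau(y)=\sup\{x\in[0,1]:\phi(\{x\}\cup S)=1\text{ for all }S\subseteq S_y\},\qquad\sup\emptyset=0 .$$
If $y'\ge y$, each subset of $S_{y'}$ lies coordinatewise below a subset of $S_y$ of the same size. So $\tau$ is nondecreasing.

The event $U_{(1)}<\tau(Y)$ implies $\phi(\{U_1,\dots,U_m\})=1$ almost surely. Equality $U_{(1)}=\tau(Y)$ has probability zero, because $U_{(1)}$ is continuous given $Y$. Thus $F_m(\tau)\le\alpha$.

Finally, suppose $D_i(p)=1$. Take $j$ at most the rank of $p_i$, and $S\subseteq S_{y^{(j)}}$. If $\{p_{(j)}\}\cup S$ contains coordinate $i$, then $\phi(\{p_{(j)}\}\cup S)=1$, since zeroing other coordinates preserves the rejection of $H_i$. Otherwise $\phi(\{p_i\}\cup S)=1$ for the same reason, and we may lower $p_i$ to $p_{(j)}$. In both cases $\phi(\{p_{(j)}\}\cup S)=1$. Hence $p_{(j)}\le\tau(y^{(j)})$ for all such $j$, and $\mathrm{SD}(\tau)$ rejects $H_i$. ∎

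### S1.2 Proofs of Propositions 2.1 and 2.2

Fix $D\in\mathcal M_\alpha$ and $I\subseteq[K]$. Let $V$ count the indices in $I$ that are rejected at $U_I^0$. A random splitting argument, of a kind familiar for monotone events, gives
$$\mathbb P(V\ge n)\le(n\alpha)^n/n!.\tag{S1}$$
To see this, split $I$ into $I_1,\dots,I_n$ by independent uniform labels. Given $V\ge n$, every part contains a rejected index with probability at least $n!/n^n$. In that case monotonicity gives a rejection in $I_j$ at $U^0_{I_j}$ for every $j$. Given the split, these $n$ events are independent, and each has probability at most $\alpha$. This proves (S1).

Write $b_k(p_{-k})=\sup\{p_k:D_k(p)=1\}$, with $\sup\emptyset=0$. The corresponding critical value of $D^\epsilon$ is $(1-\epsilon)b_k$.

**Proposition 2.1(a).** Monotonicity and symmetry are immediate. Let $V'\le V$ be the count for $D^\epsilon$. Fix $k\in I$ and all the other coordinates. The values of $U_k$ for which $k$ is the only index of $I$ rejected by $D$ form an interval. If it is nonempty, its right endpoint is $b_k$. At most a fraction $1-\epsilon$ of it lies below $(1-\epsilon)b_k$. Summing over $k$ gives $\mathbb P(V=V'=1)\le(1-\epsilon)\mathbb P(V=1)$. By (S1),
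$$\mathbb P(V'\ge1)\le(1-\epsilon)\mathbb P(V\ge1)+\epsilon\,\mathbb P(V\ge2)\le(1-\epsilon)\alpha+2\epsilon\alpha^2 .$$

**Proposition 2.1(b).** Let $G_k$ be the distribution function of $g_k$. By conditional independence,
$$\Pi(D)=K^{-1}\sum_k\mathbb E\,[h_kG_k(b_k(p_{-k}))].\tag{S2}$$
The claim follows because $G_k$ is concave and $G_k(0)=0$.

**Proposition 2.2.** Average the critical values of the $K!$ relabelings of $D$, and call the result $\bar b_k$. Let $\bar D$ reject $H_k$ when $p_k\le\{\alpha/\kappa(\alpha)\}\bar b_k(p_{-k})$. This policy is monotone and symmetric. By (S1), every relabeling has $\mathbb EV\le\kappa(\alpha)$. Hence $\bar D$ has $\mathbb EV\le\alpha$ for every $I$, so it has level $\alpha$. All relabelings have the same power. Therefore (S2) and concavity give $\Pi(\bar D)\ge\{\alpha/\kappa(\alpha)\}\Pi(D)$. ∎

### S1.3 Proof of Theorem 3.1

For $\lambda\ge1$, let $\lambda\cdot y$ be the profile with coordinates $\min(1,\lambda y_k)$.

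**Lemma S1 (Stretching).** Suppose $F_m(\tau)\le\beta$ for all $m\le K$. Then for all $a,\lambda\ge1$ and $m\le K$,
$$\mathbb P\{U_{(1)}\le a\,\tau(\lambda\cdot Y)\}\le a\lambda\beta .$$

*Proof.* Given $Y$, the minimum $U_{(1)}$ is uniform on an interval that starts at zero. Hence $F_m(a\tau)\le a\beta$ for all $m$.

Now condition on $U_{(1)}=x$. The remaining $m-1$ values of $1-U_i$ are independent uniforms on $[0,1-x]$. Multiply them by $\lambda$ and delete those that exceed $1-x$. The resulting profile is at least $\lambda\cdot Y$. Given $x$, it has the same law as the profile $Y^*$ obtained by keeping each of the $m-1$ values independently with probability $1/\lambda$. It therefore suffices to bound $\mathbb P\{U_{(1)}\le a\tau(Y^*)\}$.

Keep each of the $m$ points independently with probability $1/\lambda$. The kept points form a uniform sample of random size. So the probability that this sample is nonempty and its minimum is at most $a\tau$ of the rest is at most $a\beta$. This event occurs whenever $U_{(1)}$ is kept and $U_{(1)}\le a\tau(Y^*)$. The last two events are independent, and the first has probability $1/\lambda$. ∎

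For $\sigma=(u,e_1,\dots,e_{r-1})\in\Sigma$, define a profile $\bar y(\sigma)$ whose coordinates, for $k\le K-1$, are
$$\bar y_k=\min(1,e_k)\quad(k<r),\qquad\bar y_k=\min(1,\rho ku)\quad(k\ge r).$$
The map $\bar y$ is nondecreasing, and $y\le\bar y(\sigma(y))$ for every profile $y$.

**Lemma S2 (Null profiles).** For each $m\le K$ there is an event $\mathcal E_m$, of probability at least $1-3\delta$, on which
$$u(Y)\le\rho^2/m'\qquad\text{and}\qquad\bar y(\sigma(Y))\le\rho^6\cdot Y .$$

*Proof.* For $k<m$, $Y_k$ is the $k$th smallest of $m$ uniforms. For $k\ge m$ it equals one. If $m>r$, the variables $X_k=(m+1)Y_k/k$ form a martingale as $k$ decreases from $m-1$ to $r$. Their mean is one, and
$$\operatorname{Var}X_r=\frac{m+1-r}{r(m+2)}\le\delta^3 .$$
Let $\mathcal E_m$ be the event that $Y_1\ge\delta\rho^2/m$ and that $|X_k-1|\le\delta$ for all $r\le k<m$. The union bound and Doob's maximal inequality give $\mathbb P(\mathcal E_m^c)\le\rho^2\delta+\delta\le3\delta$.

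On $\mathcal E_m$ we have $v(Y)\le\rho/m'$, so $u\le\rho^2/m'$. In particular $\delta u\le Y_1$, and hence $e_k\le\rho Y_k$ for $k<r$. For $r\le k<m$,
$$\rho ku\le\frac{\rho^3k}{m}\le\frac{\rho^3(m+1)}{m(1-\delta)}Y_k\le\rho^6Y_k .$$
For $k\ge m$ there is nothing to check. ∎

**Lemma S3 (Upper bound on thresholds).** Suppose $\tau\le1$ and $F_m(\tau)\le1/2$ for all $m\le K$. Then $\tau(\bar y(\sigma))\le(8\log4)\rho ru$ for every $\sigma\in\Sigma$ of scale $u$.

*Proof.* Put $a=\rho ru$. Then $a\ge1/K$, and $\bar y_k\le ka$ for all $k\le K-1$. If $a>1/4$, the claim follows from $\tau\le1$. Otherwise take $m=\lfloor1/(4a)\rfloor$, so that $1/(8a)\le m\le K$.

By Simes (1986), with probability $3/4$ the $k$th smallest of $m$ uniforms exceeds $k/(4m)$ for every $k$. Since $k/(4m)\ge ka$, we have $Y\ge\bar y$ on that event. Thus
$$\tfrac12\ge F_m(\tau)\ge1-\{1-\tau(\bar y)\}^m-\tfrac14 .$$
This gives $\tau(\bar y)\le(\log4)/m\le(8\log4)a$. ∎

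**Part 1.** If $T$ is a table, then $T\circ\sigma$ is a threshold function. If $T$ is feasible, (2) and Lemma S2 give $F_m(T\circ\sigma)\le\alpha$ for all $m$. Now apply Proposition 1.1(a).

**Part 2.** Let $D\in\mathcal S_\alpha$ and $\beta=\alpha-13\delta$. By Propositions 2.1(a) and 1.1(b), there is a threshold function $\tau\le1$ with $D^\epsilon\le\mathrm{SD}(\tau)$ and $F_m(\tau)\le\beta$ for all $m$. Define
$$T(\sigma)=\big\langle\max\{\tau(\bar y(\sigma)),\,\delta u\}\big\rangle .$$
This map is nondecreasing. By Lemma S3 and $(8\log4)\rho^2<12$, it is a table. Moreover $T(\sigma(y))\ge\tau(y)$ for all $y$, so $\mathrm{SD}(T\circ\sigma)\ge D^\epsilon$.

It remains to check feasibility. On $\mathcal E_m$,
$$T(\sigma(Y))\le\max\{\rho\,\tau(\rho^6\cdot Y),\ \rho^3\delta/m\}.$$
By Lemma S1 and a union bound for $U_{(1)}$, the left side of (2) is at most $3\delta+\rho^7\beta+\rho^3\delta$. Since $\delta<1/100$ and $\beta<1/2$, this is at most $\beta+10\delta=\alpha-3\delta$.

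**Part 3.** There are $J\le2+\log_\rho K$ scales. At a given scale, each $e_k$ and each entry of $T$ has at most $W$ possible values. A nondecreasing vector $(e_1,\dots,e_{r-1})$ is determined by its multiplicities, so a scale has at most $r^W$ states. There are therefore at most $W^{r^W}$ choices for a column, and at most $W^{Jr^W}\le K^c$ tables. ∎

### S1.4 Proof of Theorem 3.2

Fix $a>0$ and $n\ge1+a$. Let $D^{(n)}$ reject $H_k$ when $p_k\le a/n$ and $\max_ip_i\le1-1/n$. This policy is monotone and symmetric. With $m$ nulls, the probability in (1) is
$$Q_n(m)=(1-1/n)^m-(1-(1+a)/n)^m\le(1+a)\min(m/n,\ n/m).$$
As $n\to\infty$, $Q_n(m)-\psi_a(m/n)\to0$ uniformly in $m$, where $\psi_a(\mu)=e^{-\mu}(1-e^{-a\mu})$.

The maximum of $\psi_a$ increases continuously and strictly from $0$ to $1$ with $a$. Choose $a^*$ and $\mu>0$ with $\max\psi_{a^*}=\psi_{a^*}(\mu)=\alpha$. By continuity we can fix $a<a^*$ and $\epsilon_0>0$ so that $b=(1-\epsilon_0)a$ satisfies
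$$\psi_b(\mu)+(e^{-\mu/2}-e^{-\mu})(1-e^{-b\mu/2})>\alpha.\tag{S3}$$

Let $q$ be a large integer, and let $L$ be maximal with $\lceil\mu q^L\rceil\le K$. For each $j\le L$ choose $n_j\in\{q^j,2q^j\}$, and take the union of the rejections of the policies $D^{(n_j)}$. In the sum $\sum_jQ_{n_j}(m)$, the term with $n_j$ nearest to $m$ on a logarithmic scale is at most $\max\psi_a+o(1)$ as $q\to\infty$. The other terms total $O(q^{-1/2})$. Both bounds are uniform in $m$ and $L$. So for large $q$, all $2^L$ unions belong to $\mathcal S_\alpha$.

Suppose one policy $\epsilon_0$-dominates two unions that differ at index $j$. Put $n=q^j$ and $m=\lceil\mu n\rceil$. With $m$ nulls, that policy makes a false rejection on each of the disjoint events
$$\Big\{U_{(m)}\le1-\tfrac1n,\ U_{(1)}\le\tfrac bn\Big\},\qquad\Big\{1-\tfrac1n<U_{(m)}\le1-\tfrac1{2n},\ U_{(1)}\le\tfrac b{2n}\Big\}.$$
Their total probability tends to the left side of (S3) as $n\to\infty$. So for a sufficiently large fixed $q$, the policy does not have level $\alpha$. Hence $2^L$ distinct policies are needed, and $L=\log_qK+O(1)$. ∎

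### S1.5 Proof of Proposition 4.1

The columns $j-W+1,\dots,j$ contain all the scales in $[u^{(j)},12ru^{(j)}/\delta]$.

For item 1, let $\sigma$ and $\sigma'$ have scales $u$ and $u'>12ru/\delta$. Then $T(\sigma)\le12ru<\delta u'\le T(\sigma')$ holds automatically.

For item 2, $u(Y)\ge1/m'$ always, since $Y_{m'}=1$. So (2) involves only the scales in $[1/m',\rho^2/m']$, of which there are at most three.

For item 3, write $u_i=u(y^{(i)})$, which is nondecreasing in $i$. Let $i^*$ be the first rank with $p_{(i^*)}>\delta$, or $K$ if there is none. Deleting all the $p$-values that are at most $\delta$ multiplies each coordinate of a profile by at most $1/(1-\delta)$, and so does the same to $v$. For a collection of $s$ values we have $v\ge1/\max(s+1,r)$. Deleting its smallest value changes $v$ to $\max\{v,1/\max(s,r)\}\le(1+1/r)v$. It follows that $u_{i^*}\le2u_1$.

If $24ru_1\le\delta$, the threshold at step $i^*$ is at most $\delta$ for every table. The procedure then ends by that step, and consults only scales in $[u_1,2u_1]$. If $24ru_1>\delta$, all the consulted scales lie in $[u_1,\rho/r]\subseteq[u_1,25u_1/\delta]$. Both ranges lie within the stated columns. ∎

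### S1.6 Proof of Theorem 4.1

By Proposition 4.1, $\sum_jR_j$ equals the total simulated payoff when $T$ is a feasible table, and equals $-\infty$ otherwise. Feasible tables exist by Theorem 3.1. The recursion therefore returns a maximizer of the simulated payoff over $\mathcal L$, and this policy has level $\alpha$.

**Cost.** The left side of (2) is a sum of terms $\mathbb P\{U_{(1)}\le x,\ \sigma(Y)=\sigma\}$ with $x=T(\sigma)$. For each $m$, at most $3Wr^W$ pairs $(x,\sigma)$ can occur.

The event $v(Y)\le u$ says that $Y_k\le ku$ for all $k\ge r$. The scale equals $u$ when this holds for $u$ but not for $u/\rho$. Given the scale, each $e_k$ confines $Y_k$ to an interval. So each term is a difference of two probabilities of the form $\mathbb P\{a_i\le U_{(i)}\le b_i\text{ for all }i\le m\}$.

We may take both sequences of endpoints to be nondecreasing and in $[0,1]$, and the probability is zero unless $a_i<b_i$ for all $i$. By Steck (1971) it then equals $m!\det A$, where
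$$A_{ij}=\frac{(b_i-a_j)_+^{\,j-i+1}}{(j-i+1)!}\quad(j\ge i),\qquad A_{i,i-1}=1,\qquad A_{ij}=0\quad(j<i-1).$$
Each determinant takes $O(m^3)$ operations. The recursion considers at most $W^{Wr^W}$ tuples of columns at each scale. Each draw and each constraint is processed at one scale only. This gives the stated cost.

**Power.** By Hoeffding's inequality and $|\mathcal L|\le K^c$, with probability at least $1-\gamma$ all the simulated averages are within $\xi/2$ of their means. On that event $\Pi(\hat D)\ge\max_{\mathcal L}\Pi-\xi$. By Theorem 3.1 and the monotonicity of $w$, $\max_{\mathcal L}\Pi\ge\Pi(D^\epsilon)$ for every $D\in\mathcal S_\alpha$.

For a discovery objective, Bonferroni's method has $\Pi\ge\alpha/K^2$, because $h\ne0$ and $G_k(x)\ge x$. Hence $\xi\le\epsilon\sup_{\mathcal S_\alpha}\Pi$, and Proposition 2.1(b) completes the proof. ∎

### S1.7 Proof of Theorem 4.2

Bonferroni's method makes at least $(\alpha/2)g(\alpha/K)$ true discoveries in expectation, and this tends to infinity. We turn to BU.

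Write $L_j=\log t_j\in[-\infty,\infty)$, $z_\alpha=\Phi^{-1}(1-\alpha)>0$ and $\Lambda(z)=\log(1+e^{\theta z-\theta^2/2})$. Suppose a set $I$ of size $j\ge2$ contains only one index $k$ with $Z_k\ge z_\alpha$. Then its score has at most one nonzero term, so
$$\phi_j(p_I)=1\ \Longrightarrow\ \theta Z_k-\theta^2/2+\sum_{i\in I\setminus\{k\}}\Lambda(Z_i)>L_j.\tag{S4}$$

For a sorted null sample $Z_{(1)}\le\dots\le Z_{(\ell)}$, put
$$M_j=\theta Z_{(\ell)}-\theta^2/2+\sum_{i<j}\Lambda(Z_{(i)}).$$
We claim that
$$\mathbb P\{Z_{(\ell)}\ge z_\alpha,\ M_j>L_j\text{ for all }2\le j\le\ell\}\le\alpha,\tag{S5}$$
and that for $2\le j<\ell$,
$$L_\ell>-\infty\ \Longrightarrow\ \mathbb P\{M_j>L_j\text{ or }Z_{(j-1)}\ge z_\alpha\}>\alpha.\tag{S6}$$

On the event in (S5), induction on $|I|$ shows that every set $I$ containing the largest statistic is rejected by its local test. Indeed, the term of that statistic in the score is at least $e^{M_{|I|}}$. Hence $\phi_\ell=1$, which has probability at most $\alpha$.

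For (S6), $t_\ell>0$ implies $\mathbb P(s_\ell>0)>\alpha$. If $s_\ell>0$, then $d_k=1$ for some $k$. If also $Z_{(j-1)}<z_\alpha$, apply (S4) to $k$ together with the $j-1$ smallest statistics. This gives $M_j>L_j$.

Let $\zeta_\ell=\sqrt{2\log\ell}$. By standard normal tail estimates, there is $\ell_0\ge3$ such that for all $\ell\ge\ell_0$ we have $\zeta_\ell-1/2\ge z_\alpha$, and the event
$$\mathcal G_\ell=\big\{\zeta_\ell-\tfrac12\le Z_{(\ell)}\le\zeta_\ell,\quad Z_{(1)}\ge-\zeta_\ell,\quad Z_{(\lceil\sqrt\ell\rceil)}\le-\zeta_\ell/2\big\}$$
has probability greater than $1-\alpha$. From now on assume $\theta\le\min(1/2,1/\zeta_{\ell_0})$.

**Step 1: validity forces a large threshold.** *For every $x\ge0$ there is $i\ge2$ with $L_i\ge x+(i-1)e^{-x-4}$.*

Take the least $\ell$ with $\theta\zeta_\ell\ge x+1$. Then $\ell\ge\ell_0$ and $\theta\zeta_\ell\le x+2$. On $\mathcal G_\ell$, every $i\le\ell$ satisfies
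$$M_i\ge x+(i-1)\log(1+e^{-x-5/2})\ge x+(i-1)e^{-x-4}.$$
If the claim failed, (S5) would be violated, because $\mathbb P(\mathcal G_\ell)>\alpha$.

**Step 2: a large threshold makes later ones vanish.** *If $j\ge2$ and $2\log j\le\theta\zeta_\ell\le L_j-1$, then $L_\ell=-\infty$.*

The first inequality implies $\ell\ge\max(\ell_0,j^2)$. On $\mathcal G_\ell$ we have $Z_{(j-1)}<z_\alpha$ and
$$M_j\le\theta\zeta_\ell+je^{-\theta\zeta_\ell/2}\le\theta\zeta_\ell+1\le L_j .$$
So the probability in (S6) is less than $\alpha$.

**Step 3: a dichotomy.** *Let $A=\sup_{j\ge2}L_j/\log j$. If $A>128$, then $A=\infty$.*

Suppose $128<A<\infty$, and choose $j$ with $L_j\ge(A/2)\log j$. Then $L_j-1\ge(A/4)\log j$. Put $x=2A\theta^{-2}\log^2j$, and note that $x>A$.

If $\log\ell\le x/A$, then $L_\ell\le x$ by the definition of $A$. If $x/A\le\log\ell\le Ax/64$, then $L_\ell=-\infty$ by Step 2. Thus $L_\ell\le x$ whenever $\log\ell\le2x$.

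The index $i$ from Step 1 has $L_i>x$, so $\log i>2x>A>128$. Therefore
$$L_i\ge(i-1)e^{-x-4}\ge e^{-5}\sqrt i>\log^2i>A\log i,$$
which is a contradiction.

**Step 4: $A>128$ for all sufficiently small $\theta$.**

Otherwise there is a sequence $\theta_n\to0$ along which $L_j\le128\log j$ for all $j$. Passing to a subsequence, assume that for every $j$,
$$\{L_j-(j-1)\log2\}/\theta_n\to c_j\in[-\infty,\infty].$$
For a fixed null sample of size $\ell$,
$$\{M_j-(j-1)\log2\}/\theta_n\to N_j:=Z_{(\ell)}+\tfrac12\sum_{i<j}Z_{(i)} .$$
By (S5) and Fatou's lemma,
$$\mathbb P\{Z_{(\ell)}\ge z_\alpha,\ N_j>c_j\text{ for all }2\le j\le\ell\}\le\alpha.\tag{S7}$$

As $\ell\to\infty$, $Z_{(\ell)}-\zeta_\ell$ and $Z_{(i)}+\zeta_\ell$ tend to zero in probability, for each fixed $i$. So in probability $N_2\to\infty$, $N_3\to0$, and $N_j\to-\infty$ for each fixed $j\ge4$. Also $\mathbb P(N_3>0)\ge\mathbb P(Z_{(\ell)}+Z_{(1)}>0)=1/2$.

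Since $\alpha<1/2$, (S7) rules out having $c_2<\infty$, $c_3\le0$ and $c_j=-\infty$ for all $j\ge4$ simultaneously. In each remaining case, some fixed $j$ has $\mathbb P(N_j\ge c_j)\to0$ as $\ell\to\infty$. Choose $\ell_1>j$ such that
$$\mathbb P\{N_j\ge c_j\text{ or }Z_{(j-1)}\ge z_\alpha\}<\alpha\qquad\text{for all }\ell\ge\ell_1 .$$
By (S6) and the reverse Fatou lemma, each fixed $\ell\ge\ell_1$ has $L_\ell=-\infty$ for all large $n$.

Now apply Step 1 with $x=128\log\ell_1$. It gives an index $i$ with
$$x+(i-1)e^{-x-4}\le L_i\le128\log i .$$
This forces $\ell_1<i\le\ell_2$, for a constant $\ell_2$ that does not depend on $n$. For large $n$, all such $i$ have $L_i=-\infty$, which is a contradiction.

**Step 5: the loss of power.**

Fix $\theta$ small enough that $A=\infty$, and fix $b>4$. Each $L_j$ is less than infinity, so there are arbitrarily large $j$ with $L_j\ge b\log j$. For such a $j\ge3$, let $K$ be least with $\theta\zeta_K\ge2\log j$. Then $K\ge j^2$ and $\theta\zeta_K\le3\log j$.

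In the two-group model, each statistic is at most $-\zeta_K/2$ with probability at least $\Phi(-\zeta_K/2)/2=K^{-1/4-o(1)}$. By Chernoff's bound, for large $K$ at least $j$ statistics are this small, except with probability $e^{-K^{2/3}}$.

On that event, suppose BU rejects $H_k$. Apply (S4) to $k$ together with the $j-1$ smallest statistics. Their $\Lambda$ terms total at most $je^{-\theta\zeta_K/2}\le1$, so $\theta Z_k+1>L_j$. Hence $Z_k\ge(b-1)\zeta_K/3$. The mean of $Z_k$ is at most $\theta\le\zeta_K$, so this has probability at most $K^{-(b-4)^2/9}$.

The expected number of rejections is therefore at most
$$K^{1-(b-4)^2/9}+Ke^{-K^{2/3}}$$
for infinitely many $K$. Since $b$ is arbitrary, the theorem follows. ∎
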